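\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black,urlcolor=black]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A short convergence proof for the preconditioned difference of convex
functions algorithm with extrapolation and line search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang and Sun gave four global convergence theorems for preconditioned
difference-of-convex (DC) algorithms in which a non-monotone line search sets
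the extrapolation parameter. We prove all four by one short argument. Every
error is measured by the decrease of a single scalar sequence, and a truncated
distance to a cluster point replaces the usual uniformization lemma or trapping
induction. The Kurdyka-\L ojasiewicz (KL) property is needed only for the
objective and only at one point. The convergence rates follow from the same
inequalities. For a nonsmooth concave part, we take the KL property with
respect to the subdifferential computed in the original proof, which is
Clarke's. An example shows that the statement is false for the limiting
subdifferential.
\end{abstract}

\paragraph{MSC codes.} 65K10, 49J52, 90C26.

\section{Introduction}\label{sec:intro}

Consider the DC program
\begin{equation}\label{eq:problem}
\min_{x\in X}\ E(x):=f(x)+g_1(x)-g_2(x)
\end{equation}
on a Hilbert space $X$ of finite positive dimension. All three functions are
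proper, closed and convex, and $f$ has an $L$-Lipschitz gradient with $L>0$.
Two common ways to speed up the DC algorithm (DCA) are extrapolation \cite{WCP}
and a line search beyond the DCA point \cite{AV,FSS}. Zhang and Sun \cite{ZS}
couple them in two preconditioned algorithms. Their main result says that the
iterates have finite length and converge to a critical point, provided that a
perturbed energy has the KL property and one of the following conditions holds:
\begin{itemize}
\item[(S1)] $g_1$ has a Lipschitz gradient on $X$ \cite[Theorems 1 and 2]{ZS};
\item[(S2)] $g_2$ has a Lipschitz gradient on $X$ \cite[Theorems 3 and 4]{ZS}.
\end{itemize}

The analysis in \cite{ZS} runs the KL argument twice, on $X^3$ for (S1) and on
$X^2$ for (S2). Each run gives a recursion between consecutive step lengths,
which is resolved by the arithmetic-geometric mean (AM-GM) inequality and a
shifted sum. Since the KL inequality is local, one must also show that it
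applies to a whole tail of the sequence. This step is implicit in \cite{ZS}.
It is normally done by an induction that traps the iterates in a ball
\cite{ABS}, or by uniformizing the inequality over the cluster set
\cite[Lemma 6]{BST}. The simplest related proofs that we know,
\cite[Section 4]{AV} and \cite[Theorem 1]{BMMN}, use the induction and need
$E(x^n)$ to decrease, which extrapolation does not guarantee. The closest
abstract theorems that allow extrapolation, \cite[Theorem 10]{Ochs} and
\cite[Theorem 5]{BOPR}, use both uniformization and the recursion.

Our proof uses no step-length recursion, uniformization or trapping induction,
and it quotes only textbook convex analysis. It has two ingredients.

First, we choose one nonincreasing sequence $V_n$ and measure everything by its
actual decrease $r_n^2=V_n-V_{n+1}$. All points of the $n$-th iteration lie
within $O(r_n)$ of each other, and both the iterate and the DCA point have
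energy $V_n+O(r_n^2)$. The KL inequality of $E$ can therefore be applied at
either of these two points. This choice is the only difference between (S1) and
(S2).

Second, suppose that $\|x^{n+1}-x^n\|\le\Phi_n-\Phi_{n+1}$ whenever $x^n$ is
within $\epsilon$ of a cluster point $x^*$, where $\Phi_n\downarrow0$. Then
\[
\min\{\|x^n-x^*\|,\epsilon\}+\Phi_n
\]
is nonincreasing, wherever the iterates are. It tends to zero along a
subsequence, so $x^n\to x^*$.

Several of our tools come from earlier work. Telescoping a concave function of
the energy is the argument of \L ojasiewicz and Kurdyka; see \cite{AMA,ABS} for
discrete versions. The descent estimate is that of \cite{WCP,ZS}, and we
reprove it. The cases (S1) and (S2) appear for the plain DCA in \cite{LHP}. An
energy whose decrease controls two consecutive steps is used in \cite{JLL}, and
the KL inequality is applied at an auxiliary point in \cite{BOPR}. The square
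root that we add to the desingularizing function is a sequential form of the
rules for quadratic perturbations in \cite[Theorem 3.6]{LP} and
\cite[Proposition 3.7]{JLL}. The truncated distance condenses the classical
trapping argument, and we have not seen it written in this form. For a
different potential, which removes both smoothness conditions when there is no
line search, see \cite{LPT}.

Section \ref{sec:prelim} fixes the hypotheses, and Section \ref{sec:alg}
recalls the algorithms. Section \ref{sec:conv} contains the proof and the
rates. Section \ref{sec:examples}, which the proof does not use, shows that two
conventions taken from the proofs in \cite{ZS} are necessary. Section
\ref{sec:conclusion} concludes.

\section{Notation and preliminaries}\label{sec:prelim}

As in \cite{ZS}, we assume that $E$ is bounded below, that its sublevel sets
are bounded, and that (S1) or (S2) holds. Then $g_2$ is finite everywhere;
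under (S1) this follows from $\inf E>-\infty$. Hence $g_2$ is continuous, and
$\partial g_2$ has nonempty values and is bounded on bounded sets. We also use
that $\partial g_1$ and $\partial g_2$ have closed graphs. See
\cite[Theorems 10.1, 24.4 and 24.7]{Roc} for these facts. Put
\[
DE(x):=\nabla f(x)+\partial g_1(x)-\partial g_2(x),
\]
and call $x$ \emph{critical} if $0\in DE(x)$.

For a symmetric positive definite operator $Q$, write
$\|x\|_Q^2=\langle Qx,x\rangle$. The perturbed energies of \cite{ZS} are
\[
A(x,\bar y,y)=E(x)+\tfrac12\|\bar y-y\|_Q^2,\qquad
H(\bar x,x)=E(\bar x)+\tfrac12\|\bar x-x\|_Q^2,
\]
with $Q$ as in \eqref{eq:Qw} below. Their subdifferentials, as computed in the
proofs of \cite[Theorems 1 and 3]{ZS}, are
\begin{align*}
DA(x,\bar y,y)&=DE(x)\times\{Q(\bar y-y)\}\times\{Q(y-\bar y)\},\\
DH(\bar x,x)&=\bigl(DE(\bar x)+Q(\bar x-x)\bigr)\times\{Q(x-\bar x)\}.
\end{align*}

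\begin{definition}[KL property]\label{def:KL}
Let $h\in\{E,A,H\}$ and $Dh(z^*)\ne\emptyset$. We say that $h$ has the KL
property at $z^*$ if there are $\epsilon,\nu>0$ and a continuous concave
function $\psi:[0,\nu)\to[0,\infty)$, with $\psi(0)=0$ and with a continuous
positive derivative on $(0,\nu)$, such that
\begin{equation}\label{eq:KL}
\psi'\bigl(h(z)-h(z^*)\bigr)\dist\bigl(0,Dh(z)\bigr)\ge1
\end{equation}
whenever $\|z-z^*\|<2\epsilon$ and $0<h(z)-h(z^*)<\nu$. If this holds at every
such $z^*$, then $h$ is a KL function.
\end{definition}

The hypothesis in \cite{ZS} is that $A$ (under (S1)) or $H$ (under (S2)) is a
KL function. On the diagonal,
\begin{equation}\label{eq:diagonal}
\begin{gathered}
A(x,x,x)=H(x,x)=E(x),\\
\dist(0,DA(x,x,x))=\dist(0,DH(x,x))=\dist(0,DE(x)).
\end{gathered}
\end{equation}
So either hypothesis makes $E$ a KL function, with the same functions $\psi$.

\begin{remark}\label{rem:subdiff}
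Under (S2), $D$ is the limiting subdifferential \cite[Exercise 8.8]{RW}. Under
(S1), it is the Clarke subdifferential \cite[Section 2.3]{Clarke}, and
\eqref{eq:KL} is the strong KL inequality used in \cite{AV}. The preliminaries
of \cite{ZS} define the KL property through the limiting subdifferential, while
the proofs there use $D$. The two can differ when $g_2$ is nonsmooth. We follow
the proofs, because Proposition \ref{prop:example} shows that
\cite[Theorems 1(iv) and 2(iv)]{ZS} are false under the other reading.
\end{remark}

\section{Preconditioned DCA with extrapolation and line search}\label{sec:alg}

Fix a symmetric positive definite operator $M$, numbers
$\lambda_{\max},\eta,\omega,b_1>0$ and $\rho,b_2\in[0,1)$, and an integer
$N_{\max}\ge1$. The trial step sizes form the finite set
$\Lambda=\{\lambda_{\max},\rho\lambda_{\max},\dots,
\rho^{N_{\max}-1}\lambda_{\max}\}$. Starting from $x^{-1}=x^0\in\dom g_1$ and
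$\beta_0=0$, the algorithms of \cite{ZS} repeat the following steps.

\begin{enumerate}
\item Take any $\xi^n\in\partial g_2(x^n)$, and put
$y^n=x^n+\beta_n(x^n-x^{n-1})$.
\item In Algorithm 1 (npDCAe$_{\rm nls}$), compute
\[
\bar x^n=\argmin_{y\in X}\bigl\{f(y)+g_1(y)-\langle\xi^n,y\rangle
+\tfrac12\|y-y^n\|_M^2\bigr\}.
\]
In Algorithm 2 (pDCAe$_{\rm nls}$), where $M\succeq I$ as in
\cite[Section 4.2]{ZS}, compute
\[
\bar x^n=\argmin_{y\in X}\bigl\{g_1(y)+\langle\nabla f(y^n)-\xi^n,y\rangle
+\tfrac L2\|y-y^n\|_M^2\bigr\}.
\]
\item With $d^n=\bar x^n-x^n$, look for the largest $\lambda\in\Lambda$ such
that
\begin{equation}\label{eq:search}
E(\bar x^n+\lambda d^n)\le E(\bar x^n)
-\Bigl(\eta\lambda-\frac{\omega}{n+1}\Bigr)\|d^n\|^2.
\end{equation}
If there is one, put $\lambda_n=\lambda$ and $\beta_{n+1}=1/(1+b_1+\lambda)$.
Otherwise put $\lambda_n=0$ and $\beta_{n+1}=b_2$.
\item Put $x^{n+1}=\bar x^n+\lambda_nd^n=x^n+(1+\lambda_n)d^n$.
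\end{enumerate}
The convergence theorems concern infinite sequences, so we omit the stopping
test $d^n=0$. By construction, $E(\bar x^n)$ and $E(x^n)$ are finite. To treat
the two algorithms together, set
\begin{equation}\label{eq:Qw}
(Q,w^n)=(M,\bar x^n)\ \text{ in Algorithm 1},\qquad
(Q,w^n)=(LM,y^n)\ \text{ in Algorithm 2}.
\end{equation}
The optimality condition in Step 2 then reads
\begin{equation}\label{eq:opt}
\nabla f(w^n)+u^n-\xi^n=Q(y^n-\bar x^n)
\quad\text{for some }u^n\in\partial g_1(\bar x^n).
\end{equation}
Write $s_n=\|d^n\|_Q$. Besides $0\le\lambda_n\le\lambda_{\max}$, we need only
two facts about Step 3.

\begin{proposition}\label{prop:search}
There are $q\in(0,1)$ and $n_0\ge1$ such that $\|y^n-x^n\|_Q\le qs_{n-1}$ and
$E(x^{n+1})\le E(\bar x^n)$ for all $n\ge n_0$.
\end{proposition}
\begin{proof}
We have $y^n-x^n=\beta_n(1+\lambda_{n-1})d^{n-1}$. The scalar factor is $b_2$
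or $(1+\lambda)/(1+b_1+\lambda)$ with $\lambda\in\Lambda$, so it takes finitely
many values, all in $[0,1)$. Choose $n_0$ with $\omega/(n_0+1)\le\eta\lambda$
for every positive $\lambda\in\Lambda$. The second claim follows from
\eqref{eq:search} if $\lambda_n>0$, and from $x^{n+1}=\bar x^n$ otherwise.
\end{proof}

\section{Convergence analysis}\label{sec:conv}

We prove a descent estimate and a convergence criterion, and then combine them.

\subsection{Global convergence of Algorithms 1 and 2}

\begin{lemma}\label{lem:descent}
For $n\ge n_0$,
\begin{equation}\label{eq:descent}
E(x^{n+1})\le E(\bar x^n)\le E(x^n)+\tfrac{q^2}2s_{n-1}^2-\tfrac12s_n^2.
\end{equation}
\end{lemma}
\begin{proof}
Bound $f(\bar x^n)$ from above and $f(x^n)$ from below by expanding at $w^n$,
and use the subgradient inequalities for $g_1$ and $g_2$:
\begin{align*}
f(\bar x^n)-f(x^n)&\le\langle\nabla f(w^n),d^n\rangle
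+\tfrac L2\|\bar x^n-w^n\|^2,\\
g_1(\bar x^n)-g_1(x^n)&\le\langle u^n,d^n\rangle,\qquad
g_2(x^n)-g_2(\bar x^n)\le-\langle\xi^n,d^n\rangle.
\end{align*}
In both cases of \eqref{eq:Qw}, $L\|\bar x^n-w^n\|^2\le\|y^n-\bar x^n\|_Q^2$.
Adding and using \eqref{eq:opt} gives
\[
E(\bar x^n)-E(x^n)
\le\langle Q(y^n-\bar x^n),d^n\rangle+\tfrac12\|y^n-\bar x^n\|_Q^2
=\tfrac12\|y^n-x^n\|_Q^2-\tfrac12s_n^2.
\]
Now apply Proposition \ref{prop:search}.
\end{proof}

The next lemma holds for any sequence in $X$ and contains the whole KL
argument.

\begin{lemma}\label{lem:KL}
Let $E$ have the KL property at a cluster point $x^*$ of $\{x^n\}$. Let $V_n$
be nonincreasing with limit $E(x^*)$, and put $r_n=\sqrt{V_n-V_{n+1}}$. Suppose
that there are points $z^n$ and a constant $C>0$ such that, for large $n$,
\begin{equation}\label{eq:criterion}
\|x^{n+1}-x^n\|+\|z^n-x^n\|+\dist(0,DE(z^n))\le Cr_n,\qquad
|E(z^n)-V_n|\le C^2r_n^2.
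\end{equation}
Then $x^n\to x^*$ and $\sum_n\|x^{n+1}-x^n\|<\infty$.
\end{lemma}
\begin{proof}
Take $\epsilon,\nu,\psi$ from Definition \ref{def:KL}, and put
$t_n=\frac12(V_n-E(x^*))$. Since $t_n,r_n\to0$, we may restrict to $n$ so large
that \eqref{eq:criterion} holds, $t_n<\nu$, $E(z^n)-E(x^*)<\nu$ and
$\|z^n-x^n\|<\epsilon$. Set
\[
\varphi(t)=\psi(t)+2\sqrt t,\qquad \Phi_n=2C^2\varphi(t_n)\downarrow0.
\]
Suppose that $\|x^n-x^*\|<\epsilon$. If $t_n>0$, then
\begin{equation}\label{eq:slope}
Cr_n\varphi'(t_n)\ge1.
\end{equation}
Indeed, for $C^2r_n^2\ge t_n$ this follows from $\varphi'(t)\ge t^{-1/2}$.
Otherwise $E(z^n)-E(x^*)\ge2t_n-C^2r_n^2>t_n$. As $\psi'$ is nonincreasing,
\eqref{eq:KL} at $z^n$ then gives $Cr_n\psi'(t_n)\ge1$. By \eqref{eq:slope},
the identity $r_n^2=2(t_n-t_{n+1})$ and the concavity of $\varphi$,
\[
Cr_n\le C^2r_n^2\varphi'(t_n)\le\Phi_n-\Phi_{n+1}.
\]
If $t_n=0$, then $r_n=0$. In either case we have shown that
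\begin{equation}\label{eq:step}
\|x^n-x^*\|<\epsilon\quad\Longrightarrow\quad
\|x^{n+1}-x^n\|\le\Phi_n-\Phi_{n+1}.
\end{equation}

Now let $W_n=\min\{\|x^n-x^*\|,\epsilon\}+\Phi_n$. If $\|x^n-x^*\|<\epsilon$,
then $W_{n+1}\le W_n$ by \eqref{eq:step} and the triangle inequality. If not,
then $W_{n+1}\le\epsilon+\Phi_n=W_n$. So $W_n$ is nonincreasing. It tends to
zero along a subsequence because $x^*$ is a cluster point. Hence $W_n\to0$ and
$x^n\to x^*$, and summing \eqref{eq:step} over a tail gives finite length.
\end{proof}

The following theorem contains \cite[Theorems 1--4]{ZS}. As in the proofs
there, monotonicity holds from the index $n_0$ on; see Section
\ref{sec:monotone}.

\begin{theorem}\label{thm:main}
Under the assumptions of Section \ref{sec:prelim}, let $\{x^n\}$ be generated
by Algorithm 1 or Algorithm 2. Then:
\begin{itemize}
\item[\rm(i)] \textbf{Monotonicity}: $A_n:=A(x^{n+1},\bar x^n,x^n)$ and
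$H_n:=H(\bar x^n,x^n)$ are nonincreasing for $n\ge n_0$ and have a common
finite limit $\zeta$.
\item[\rm(ii)] \textbf{Boundedness}: $\{x^n\}$ is bounded.
\item[\rm(iii)] \textbf{Optimality}: Every cluster point $x^*$ is critical and
satisfies $E(x^*)=\zeta$.
\item[\rm(iv)] \textbf{Convergence}: If $E$ has the KL property at one cluster
point $x^*$, then $x^n\to x^*$ and $\sum_n\|x^{n+1}-x^n\|<\infty$. In
particular, this holds if $A$ or $H$ is a KL function.
\end{itemize}
\end{theorem}
\begin{proof}
(i). We have $A_n=E(x^{n+1})+\frac12s_n^2$ and $H_n=E(\bar x^n)+\frac12s_n^2$.
With $c=(1-q^2)/4$, Lemma \ref{lem:descent} says that
\begin{equation}\label{eq:interlace}
A_n\le H_n\le A_{n-1}-2cs_{n-1}^2\qquad(n\ge n_0).
\end{equation}
Since $E$ is bounded below, this proves (i) and shows that $s_n\to0$.

(ii). For $n\ge n_0$, the point $x^{n+1}$ lies in the bounded set
$\{E\le A_{n_0}\}$.

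(iii). Pass to a subsequence along which $x^n\to x^*$ and the bounded vectors
$\xi^n$ converge to some $\xi$. Since $s_n\to0$ along the full sequence, the
points $y^n,\bar x^n,w^n$ also tend to $x^*$. By \eqref{eq:opt},
$u^n\to u:=\xi-\nabla f(x^*)$. Closedness of the graphs gives
$u\in\partial g_1(x^*)$ and $\xi\in\partial g_2(x^*)$, so $0\in DE(x^*)$.
Moreover,
\[
\langle u,\bar x^n-x^*\rangle\le g_1(\bar x^n)-g_1(x^*)
\le\langle u^n,\bar x^n-x^*\rangle.
\]
As $f$ and $g_2$ are continuous, $E(x^*)=\lim E(\bar x^n)=\lim H_n=\zeta$.

(iv). For $n\ge n_0$, put $V_n=A_{n-1}-cs_{n-1}^2$. Then $V_n\to\zeta=E(x^*)$,
and by \eqref{eq:interlace},
\[
r_n^2:=V_n-V_{n+1}\ge c\,(s_{n-1}^2+s_n^2).
\]
Hence $y^n,\bar x^n,w^n,x^{n+1}$ all lie within $O(r_n)$ of $x^n$. Also
$E(x^n)=V_n+O(r_n^2)$ and $E(x^{n+1})=V_{n+1}+O(r_n^2)=V_n+O(r_n^2)$, so
\eqref{eq:descent} gives $E(\bar x^n)=V_n+O(r_n^2)$ as well. Choose
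\begin{align*}
z^n&=x^n, & v^n&=\nabla f(z^n)+\nabla g_1(z^n)-\xi^n &&\text{under (S1)},\\
z^n&=\bar x^n, & v^n&=\nabla f(z^n)+u^n-\nabla g_2(z^n) &&\text{under (S2)}.
\end{align*}
Then $v^n\in DE(z^n)$. This vector arises from the left side of \eqref{eq:opt}
by moving the arguments of two Lipschitz gradients by $O(r_n)$. The right side
of \eqref{eq:opt} is $O(r_n)$, so $v^n=O(r_n)$. Thus \eqref{eq:criterion} holds
and Lemma \ref{lem:KL} applies. The last assertion follows from (ii), (iii) and
\eqref{eq:diagonal}.
\end{proof}

\subsection{Convergence rate of Algorithms 1 and 2}

The two inequalities in the proof of Lemma \ref{lem:KL} also give the rates
stated in \cite[Theorem 5]{ZS}, which are of the type established in \cite{AB}.

\begin{theorem}[Local convergence rate]\label{thm:rate}
In Theorem \ref{thm:main}(iv), suppose that $\psi(t)=at^{1-\theta}$ with $a>0$
and $\theta\in[0,1)$.
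\begin{itemize}
\item[\rm(i)] If $\theta\le\frac12$, then $\|x^n-x^*\|=O(\gamma^n)$ for some
$\gamma\in(0,1)$.
\item[\rm(ii)] If $\theta>\frac12$, then
$\|x^n-x^*\|=O\bigl(n^{-(1-\theta)/(2\theta-1)}\bigr)$.
\end{itemize}
\end{theorem}
\begin{proof}
If some $t_n$ vanishes, the iterates are eventually constant. Otherwise put
$\tau=\max\{\theta,\frac12\}$, so that $\varphi(t)=O(t^{1-\tau})$ and
$\varphi'(t)=O(t^{-\tau})$ as $t\downarrow0$. By \eqref{eq:step} and
\eqref{eq:slope}, there is $\kappa\in(0,1)$ such that, for large $n$,
\[
\|x^n-x^*\|\le\Phi_n=O(t_n^{1-\tau}),\qquad
t_n-t_{n+1}=\tfrac12r_n^2\ge\kappa t_n^{2\tau}.
\]
For $\tau=\frac12$ we get $t_{n+1}\le(1-\kappa)t_n$, which proves (i). For
$\tau>\frac12$, convexity of $t\mapsto t^{1-2\tau}$ gives
\[
t_{n+1}^{1-2\tau}-t_n^{1-2\tau}
\ge(2\tau-1)t_n^{-2\tau}(t_n-t_{n+1})\ge(2\tau-1)\kappa.
\]
Hence $t_n=O(n^{-1/(2\tau-1)})$, which proves (ii).
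\end{proof}

\begin{remark}
By \eqref{eq:diagonal}, an exponent for $A$ or $H$ is also one for $E$. The
finite termination clause of \cite[Theorem 5]{ZS} assumes that $A$ has exponent
$0$, and it is vacuous. Indeed, $0\in DE(x^*)$, so at $(x^*,x^*+h,x^*)$ with
$h\ne0$ we have $A-\zeta=\frac12\|h\|_Q^2>0$ and $\dist(0,DA)=\sqrt2\|Qh\|$.
Letting $h\to0$ rules out a linear $\psi$.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Monotonicity before the index $n_0$}\label{sec:monotone}

Let $X=\mathbb R$, $f=g_2=0$, $g_1(x)=x^2/2$, $L=M=1$, $\Lambda=\{7\}$ and
$x^0=1$, so that $\bar x^n=y^n/2$. For large $\omega$ the first two trial steps
are accepted. Then $d^0=-\frac12$, $x^1=-3$, $y^1>-\frac72$, $d^1>\frac54$ and
$x^2>7$. Thus $A_1>\frac{49}2>\frac{37}8=A_0$, and $\{A_n\}$ need not decrease
from the start.

\subsection{The KL property for the limiting subdifferential}

Here $\partial$ denotes the limiting subdifferential \cite[Definition 8.3]{RW}.
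We take a spiral, as in the classical examples of nonconvergent descent (see
\cite{AMA}), and place it on a ridge of $E$ along which all limiting
subgradients are large.

\begin{proposition}\label{prop:example}
There is a coercive instance of \eqref{eq:problem} on $\mathbb R^4$ satisfying
{\rm(S1)} such that $A$ is a KL function with $\partial A$ in place of $DA$,
while a run of Algorithms 1 and 2 has a circle of cluster points.
\end{proposition}
\begin{proof}
\emph{The spiral.} For $k\ge1$ and $p\in\mathbb R^3$, put
\begin{gather*}
p_k=(\cos\log k,\ \sin\log k,\ k^{-1/4}),\qquad \delta_k=p_{k+1}-p_k,\qquad
e_k=2\sum_{j\ge k}\|\delta_j\|^2,\\
F_k(p)=e_k-2\langle\delta_k,p-p_k\rangle+\tfrac12\|p-p_k\|^2.
\end{gather*}
The cluster points of $\{p_k\}$ form a circle. Differentiating the curve shows
that $\|\delta_k\|$ is of exact order $1/k$ and that
$\|\delta_{k+1}-\delta_k\|=O(k^{-2})$. In particular, $e_k=O(1/k)$. We claim
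that, for some $N$,
\begin{equation}\label{eq:interpolation}
F_m(p_l)\ge e_l=F_l(p_l)\qquad(l,m\ge N).
\end{equation}
Let $l\ne m$, $i=\min\{l,m\}$, $j=\max\{l,m\}$, and
\[
T:=e_m-e_l-2\langle\delta_m,p_l-p_m\rangle
=\pm2\sum_{k=i}^{j-1}\langle\delta_k-\delta_m,\delta_k\rangle.
\]
If $j\le2i$, the sum gives $T=O((j-i)^2/i^3)$, and the first two coordinates
give $\|p_j-p_i\|\ge(j-i)/(4i)$. If $j>2i$, the definition gives $T=O(1/i)$,
and the third coordinate gives $\|p_j-p_i\|\ge(1-2^{-1/4})i^{-1/4}$. In both
cases $|T|=O(i^{-1/2})\|p_j-p_i\|^2$, with an absolute constant. Since
$F_m(p_l)-e_l=T+\frac12\|p_j-p_i\|^2$, the claim follows.

\emph{The instance.} Let $G(p)=\sup_{k\ge N}\{\frac12\|p\|^2-F_k(p)\}$. The
functions in braces are affine, with bounded constant terms and with slopes
$2p_{k+1}-p_k$ of norm less than $5$. So $G$ is finite, convex and
$5$-Lipschitz. Fix $K>1+\max_{\|p\|\le5}|G(p)|$. For
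$x=(p,t)\in\mathbb R^3\times\mathbb R$, define
\[
f=0,\qquad g_1(x)=\tfrac12\|x\|^2,\qquad
g_2(x)=\max\{G(p)+|t|,\ K(2|t|-1)\}.
\]
Since $g_2$ is Lipschitz, $E$ is coercive. We have $g_2(p,t)\ge G(p)$, with
equality when $t=0$ and $\|p\|\le5$. Thus \eqref{eq:interpolation} gives
\[
E(p_k,0)=e_k,\qquad (2p_{k+1}-p_k,0)\in\partial g_2(p_k,0)\qquad(k\ge N).
\]

\emph{The run.} Take $M=I$, $L=1$, $\Lambda=\{1\}$ and $b_2=0$. The two
algorithms then coincide. If $x^n=y^n=(p_k,0)$ and $\xi^n$ is the subgradient
above, then $\bar x^n=(x^n+\xi^n)/2=(p_{k+1},0)$. The trial point
$\bar x^n+d^n$ is within $O(k^{-2})$ of $(p_{k+2},0)$, and $E$ is Lipschitz on
bounded sets. Therefore
\[
E(\bar x^n)-E(\bar x^n+d^n)=e_{k+1}-e_{k+2}+O(k^{-2})\le B\|d^n\|^2
\]
with $B>0$ independent of $k$. For $\eta>B+\omega$ the test \eqref{eq:search}
fails, so $x^{n+1}=y^{n+1}=(p_{k+1},0)$. Starting from $(p_N,0)$, we obtain
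$x^n=(p_{N+n},0)$ for all $n$.

\emph{The KL property.} Let $v$ be a regular subgradient of $E$ at $x$, and let
$\xi\in\partial g_2(x)$. Then
\[
\langle v,h\rangle+o(\|h\|)\le E(x+h)-E(x)
\le\langle x-\xi,h\rangle+\tfrac12\|h\|^2,
\]
so $\xi=x-v$. If the first branch of $g_2$ is active at $x$, we may take
$\xi=(\xi',\pm1)$ with $\|\xi'\|\le5$. If the second is active, we may take
$\xi=(0,\pm2K)$. Passing to limits, $0\in\partial E(p,t)$ leaves two
possibilities. Either the first branch is active with $\|p\|\le5$ and $|t|=1$,
or $(p,t)=x^\pm:=(0,\pm2K)$. The former is impossible because $G(p)+1<K$.

Near $x^\pm$ only the second branch is active, because $G(0)+2K<3K<K(4K-1)$.
There $E(x)=E(x^\pm)+\frac12\|x-x^\pm\|^2$. So near every point with
$0\in\partial A$, the function $A$ is smooth and
$\|\nabla A\|^2\ge2(A-E(x^\pm))$, which is a KL inequality. Near every other
point, $\dist(0,\partial A)$ is bounded away from zero, since $\partial A$ has
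a closed graph. There a linear $\psi$ works.
\end{proof}

\begin{remark}
Under (S1), the limiting version of the hypothesis does suffice if the
subgradients are chosen with $-\xi^n\in\partial(-g_2)(x^n)$. In that case
$v^n\in\partial E(x^n)$, and both \eqref{eq:diagonal} and Lemma \ref{lem:KL}
hold verbatim with $\partial$ in place of $D$. For semialgebraic $E$ no such
choice is needed, since $E$ also satisfies the KL inequality for the Clarke
subdifferential \cite{BDLS}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The four global convergence theorems of \cite{ZS} and the accompanying rates
follow from one descent estimate and one lemma on sequences. The KL property
enters only for $E$ and at a single cluster point. Step 3 enters only through
Proposition \ref{prop:search} and the boundedness of $\lambda_n\ge0$, so the
proof covers any other rule for $\lambda_n$ and $\beta_n$ with these
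properties.

\end{document}
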